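\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{The exact convergence region of null space tuning with hard thresholding and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact range of the restricted isometry constant $\delta_{2s}$ and the preconditioned constant $\gamma_{3s}$ in which null space tuning with hard thresholding and feedback is guaranteed to recover all $s$-sparse signals, $s\ge2$. It is
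$\gamma_{3s}\big(\sqrt2+\delta_{2s}+\sqrt{1-\delta_{2s}^2}\big)\le 2\sqrt{1-\delta_{2s}^2}$.
In the interior of this region, recovery is stable and takes $O(s)$ steps. The result is a special case of a two-sided condition, also exact, which covers $n\times N$ matrices with $n\ll N$. The earlier conditions force $n>0.29N$. For Gaussian matrices and $s\to\infty$ with $s=N^{o(1)}$, uniform recovery is shown to have a sharp threshold at $n=(2sN^2\ln N)^{1/3}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Sparse signal recovery asks for a solution with at most $s$ nonzero entries of the linear system
\[
Ax=b,
\]
where $A\in\R^{n\times N}$ has full row rank and $n<N$. Practical methods include convex relaxation \cite{CT}, greedy pursuit \cite{Tropp}, and thresholding iterations such as iterative hard thresholding (IHT) \cite{BD} and hard thresholding pursuit (HTP) \cite{Foucart}. Their guarantees are usually stated through the restricted isometry constants $\delta_r$ of $A$. For instance, Foucart \cite{Foucart} proved that HTP succeeds if $\delta_{3s}<1/\sqrt3$.

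Li, Liu and Mi \cite{LLM} introduced a family of algorithms built on \emph{null space tuning} (NST), together with preconditioned restricted isometry constants $\gamma_r$. The simplest member alternates between thresholding and projection onto the feasible set, and is known to converge if $\gamma_{2s}<1/2$ \cite{QD,HLN}. The core member, NST+HT+FB, adds a least squares feedback. The main theorem of \cite{LLM} states that it is stable, and recovers sparse signals in finitely many steps, if
\begin{equation}\label{E:LLM}
\delta_{2s}+\sqrt2\,\gamma_{3s}<1 .
\end{equation}
Han, Li, Song and Wang \cite{HLSW} (see also \cite{HLS}) estimated the number of steps and relaxed \eqref{E:LLM} to
\begin{equation}\label{E:Han}
\delta_{2s}^2+2\gamma_{3s}^2<1 .
\end{equation}
To our knowledge, this is the best available condition for general matrices. It leaves two questions. One is how far it can be relaxed. The other is what happens when $n\ll N$. Indeed, $\gamma_r\ge1-n/N$ for every matrix, so neither \eqref{E:LLM} nor \eqref{E:Han} can hold unless $n>0.29N$.

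In this article both questions are addressed. For $s\ge2$, the bounds $\delta_{2s}\le\delta$ and $\gamma_{3s}\le\gamma$ are shown to guarantee recovery \emph{if and only if}
\begin{equation}\label{E:Gamma}
\gamma\le\Gamma(\delta):=\frac{2\sqrt{1-\delta^2}}{\sqrt2+\delta+\sqrt{1-\delta^2}} .
\end{equation}
Since $\delta+\sqrt{1-\delta^2}\le\sqrt2$, this curve lies strictly above the boundary of \eqref{E:Han}, except at $\delta=1/\sqrt2$ where the two touch. Table~\ref{T:Values} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$\delta$ & $\to0$ & $0.2$ & $0.5$ & $0.9$ & $0.99$\\ \hline
condition \eqref{E:LLM} & 0.707 & 0.566 & 0.354 & 0.071 & 0.007\\ \hline
condition \eqref{E:Han} & 0.707 & 0.693 & 0.612 & 0.308 & 0.100\\ \hline
exact value $\Gamma(\delta)$ & 0.828 & 0.755 & 0.623 & 0.317 & 0.111\\ \hline
\end{tabular}
\caption{Upper limits for $\gamma_{3s}$.}\label{T:Values}
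\end{table}

We obtain \eqref{E:Gamma} from a more general exact condition, which has no restriction on $n/N$. It holds for Gaussian matrices once $n\ge C(N^2s\ln(eN/s))^{1/3}$. The factor $N^{2/3}$ belongs to the algorithm itself: for $s\to\infty$ with $s=N^{o(1)}$, uniform recovery undergoes a sharp transition at $n^3=2sN^2\ln N$.

Section~\ref{S:Algorithm} recalls the algorithm and states the two-sided condition. Section~\ref{S:Feedback} compares the feedbacks on two different supports, which is the main new estimate. Convergence is proved in Section~\ref{S:Convergence} and optimality in Section~\ref{S:Sharp}. Section~\ref{S:Gaussian} treats large Gaussian matrices.

\section{Null space tuning with hard thresholding and feedback (NST+HT+FB)}\label{S:Algorithm}
We write $\nm{\cdot}$ for the Euclidean and spectral norms, and $\be_j$ for the coordinate vectors. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere; vectors indexed by $T$ are extended by zeros. The matrix $A_T$ consists of the columns $A_j$, $j\in T$. Put
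\[
G=A^*A,\qquad A^\dagger=A^*(AA^*)^{-1},\qquad A_T^\dagger=(A_T^*A_T)^{-1}A_T^*,\qquad \Pj=I-A^\dagger A .
\]
Thus $\Pj$ projects orthogonally onto $\ker A$. The algorithm of \cite{LLM} starts from a vector $x^0$ with $Ax^0=b$. The \emph{standard start} is $x^0=A^\dagger b$. With $T_k$ a set of $s$ indices of largest entries of $x^k$ in modulus, it iterates
\[
\text{(NST+HT+FB)}\qquad
\left\{\begin{array}{l}
u^k=x^k_{T_k}+A_{T_k}^\dagger Ax^k_{T_k^c},\\[2pt]
x^{k+1}=x^k+\Pj(u^k-x^k).
\end{array}\right.
\]
Every $x^k$ satisfies $Ax^k=b$, and so
\begin{equation}\label{E:Iteration}
u^k=A_{T_k}^\dagger b,\qquad x^{k+1}=u^k+A^\dagger(b-Au^k).
\end{equation}
We say that $x$ is \emph{recovered} if, for $b=Ax$, one has $u^k=x$ for all large $k$, however ties are broken.

\begin{definition}[\cite{CT,LLM}]
The RIP constant $\delta_r$ and the P-RIP constant $\gamma_r$ are the smallest numbers such that, for all $r$-sparse $z$,
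\[
\big|\nm{Az}^2-\nm z^2\big|\le\delta_r\nm z^2,\qquad (1-\gamma_r)\nm z^2\le\nm{(AA^*)^{-1/2}Az}^2 .
\]
\end{definition}

The second inequality says $\nm{\Pj z}^2\le\gamma_r\nm z^2$. In particular $\gamma_r\ge\operatorname{tr}\Pj/N=1-n/N$. We also keep track of a lower bound for $\nm{\Pj z}$, in the spirit of the asymmetric RIP constants of \cite{BCT}.

\begin{definition}
Let $\sigma,\tau>0$. The matrix $A$ has the \emph{two-sided P-RIP} with center $\sigma$ and radius $\tau$ if
\begin{equation}\label{E:TwoSided}
\big|\nm{\Pj z}^2-\sigma\nm z^2\big|\le\tau\nm z^2\quad\text{for all $3s$-sparse $z$.}
\end{equation}
For $0<\delta<1$, let $\mathcal A_s(\delta,\sigma,\tau)$ be the class of full row rank matrices, of all sizes, with $\delta_{2s}\le\delta$ and \eqref{E:TwoSided}.
\end{definition}

The behavior of the algorithm on this class is decided by the number
\begin{equation}\label{E:Lambda}
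\Lambda=\Lambda(\delta,\sigma,\tau):=\sigma+\frac{\sigma\delta+\sqrt2\,\tau}{\sqrt{1-\delta^2}} .
\end{equation}
The bound $\gamma_{3s}\le\gamma$ is the same as \eqref{E:TwoSided} with $\sigma=\tau=\gamma/2$, and in that case $\Lambda=\gamma/\Gamma(\delta)$.

\section{Feedbacks on two supports}\label{S:Feedback}
In this section and the next, $\delta_{2s}\le\delta$ with $0<\delta<1$, and
\[
m=1-\delta,\qquad M=1+\delta,\qquad c=\sqrt{mM},\qquad t=\delta/c,\qquad \kappa=M/m .
\]
Fix an $s$-sparse vector $x$ and a set $S$ of exactly $s$ indices containing its support. To a set $T$ of $s$ indices we attach the missing indices $R=S\setminus T$, the false indices $F=T\setminus S$, and
\begin{gather*}
h=A_T^\dagger Ax-x,\qquad v=(Gh)_{S\cup T},\qquad a=\nm{x_R},\\
E=\nm{Ah},\qquad \Delta=2E^2-\nm v^2-c^2\nm h^2 .
\end{gather*}
Primes and iteration indices mark the same objects for $T'$ and $T_k$. The first lemma collects standard facts, compare \cite{Foucart}.

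\begin{lemma}\label{T:Basic}
The vector $v$ is supported on $R$, and
\begin{gather*}
E^2=\ip hv=-\ip xv,\qquad \Delta=\ip{Mh-v}{v-mh}\ge0,\qquad \nm{h_T}\le\delta\nm h,\\
a\le\nm h\le a/c,\qquad \nm v^2\le ME^2,\qquad m\nm h^2\le E^2\le Ma^2 .
\end{gather*}
\end{lemma}

\begin{proof}
We have $h=h_T-x_R$, and the normal equations give $(Gh)_T=0$. This gives the support of $v$ and the identities. The submatrix of $G$ on $S\cup T$ has its spectrum in $[m,M]$. Hence $\nm v^2\le ME^2$, $E^2\ge m\nm h^2$, and $\Delta=\delta^2\nm h^2-\nm{h-v}^2\ge0$. Since $h_T=(h-v)_T$, we get $\nm{h_T}\le\delta\nm h$, and then $c^2\nm h^2\le a^2\le\nm h^2$. Finally $E\le\nm{Ax_R}\le\sqrt M a$ by the least squares property.
\end{proof}

If $T=T'$, then $\ip h{v'}=\ip{Ah}{Ah'}$. For different supports this identity fails, and $S\cup T\cup T'$ may have $3s$ elements. The next lemma bounds $\ip h{v'}$ using $\delta_{2s}$ only.

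\begin{lemma}\label{T:TwoSupports}
Let $|T|=|T'|=s$ and $f=\nm{h_{F\setminus F'}}$. Then
\[
2\ip h{v'}\le E^2+E'^2+t\Delta'+\frac{1-c/2}{t}\,f^2 .
\]
\end{lemma}

\begin{proof}
Let $W=S\cup(F\cap F')$ and $f'=\nm{h'_{F'\setminus F}}$. Put $p=Mh_W-v$ and $g=v-mh_W$, and define $p',g'$ likewise. These four vectors are supported on $W$. By Lemma~\ref{T:Basic},
\begin{equation}\label{E:pg}
\ip pg=\Delta+c^2f^2,\qquad \ip{p'}{g'}=\Delta'+c^2f'^2 .
\end{equation}
Since $2\delta h=(Mh-v)+(v-mh)$, and similarly for $h'$,
\begin{equation}\label{E:Norms}
2\delta\ip{Mh-v}h=\nm p^2+M^2f^2+\Delta,\qquad
2\delta\ip{v'-mh'}{h'}=\nm{g'}^2+m^2f'^2+\Delta' .
\end{equation}

Let $y$ be supported on $W$ and let $\alpha,\beta\in\R$. The vector $y-\alpha h$ is supported on $S\cup T$, so the quadratic form of $MI-G$ is nonnegative at it. Similarly, the form of $G-mI$ is nonnegative at $y-\beta h'$. In the sum of these two inequalities the term $\ip{Gy}y$ cancels:
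\[
0\le2\delta\nm y^2-2\ip y{\alpha p+\beta g'}+\alpha^2\ip{Mh-v}h+\beta^2\ip{v'-mh'}{h'} .
\]
Take $y=(\alpha p+\beta g')/(2\delta)$ and $\alpha=1/\beta=\sqrt\lambda$, where $\lambda>0$. By \eqref{E:Norms},
\begin{equation}\label{E:Cross}
2\ip p{g'}\le\lambda(\Delta+M^2f^2)+\lambda^{-1}(\Delta'+m^2f'^2).
\end{equation}
On the other hand, substituting $p=2\delta h_W-g$ and $p'=2\delta h'_W-g'$ gives
\[
\begin{aligned}
2\ip p{g'}-\ip pg-\ip{p'}{g'}
&=\nm{g-g'}^2+2\delta\big(2\ip{h_W}{g'}-\ip{h_W}g-\ip{h'_W}{g'}\big)\\
&=\nm{g-g'}^2+2\delta m\nm{h_W-h'_W}^2+2\delta\big(2\ip h{v'}-E^2-E'^2\big).
\end{aligned}
\]
Dropping the two squared norms and using \eqref{E:pg} and \eqref{E:Cross}, we obtain
\[
2\delta\big(2\ip h{v'}-E^2-E'^2\big)\le(\lambda-1)\Delta+(\lambda^{-1}-1)\Delta'+(\lambda M^2-c^2)f^2+(\lambda^{-1}m^2-c^2)f'^2 .
\]
Choose $\lambda^{-1}=1+2\delta t$. The first term is nonpositive and the second equals $2\delta t\Delta'$. The last is nonpositive, because $mt\le1$ implies $m(1+2\delta t)\le M$. For the third, $c\ge1-\delta^2$ gives
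\[
\lambda M^2=\frac{cM^2}{c+2\delta^2}\le\frac{c(1+\delta)^2}{1+\delta^2}\le2c .
\]
Division by $2\delta$ completes the proof.
\end{proof}

\section{Convergence}\label{S:Convergence}
The proofs in \cite{LLM,HLSW} show that the error decreases at each step. We use instead a combination of the residual and the error,
\[
V:=\sigma E^2+(\Lambda-\sigma)c^2\nm h^2 .
\]
Lemma~\ref{T:Basic} gives
\begin{equation}\label{E:VBounds}
m\Lambda E^2\le V\le M\Lambda E^2,\qquad m\Lambda\nm h^2\le V\le M\Lambda a^2 .
\end{equation}

\begin{lemma}\label{T:Descent}
Let $A\in\mathcal A_s(\delta,\sigma,\tau)$ and $|T|=|T'|=s$. Let $w=v'+\nm{v'}\phi$, where $\phi$ is a unit vector supported on $F'$ (if $F'$ is empty, let $w=v'=0$). Then
\[
2\ip{\Pj h}w\le V-V'+2\Lambda E'^2 .
\]
The inequality is strict if $h\ne0$ and $\sigma+\tau<1$.
\end{lemma}

\begin{proof}
Put $q=\nm{h_{F\cap F'}}$ and
\[
B=c^2\nm h^2+\nm{v'}^2+\Delta'=c^2\nm h^2-c^2\nm{h'}^2+2E'^2 .
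\]
We have
\begin{equation}\label{E:Chain}
2\nm{v'}\ip h\phi\le2\nm{v'}q\le t\nm{v'}^2+\frac{q^2}t,\qquad
q^2+\Big(1-\frac c2\Big)f^2\le\nm{h_F}^2\le\delta^2\nm h^2 .
\end{equation}
As $\delta^2/t=tc^2$, Lemma~\ref{T:TwoSupports} yields $2\ip hw\le E^2+E'^2+tB$. Moreover $\nm w=\sqrt2\nm{v'}$, so $2\nm h\nm w\le\sqrt2B/c$. Both $h$ and $w$ are supported on $S\cup T\cup T'$. Therefore \eqref{E:TwoSided} gives
\[
2\ip{\Pj h}w\le2\sigma\ip hw+2\tau\nm h\nm w\le\sigma(E^2+E'^2)+(\Lambda-\sigma)B=V-V'+2\Lambda E'^2 .
\]

Suppose that equality holds and $h\neq0$. Equality in \eqref{E:Chain} forces $f=0$, $q=\delta\nm h>0$, $\nm{v'}=q/t$ and $\phi=h_F/q$. Hence the unit vectors $\hat h=h/\nm h$ and $\hat w=w/\nm w$ are supported on $S\cup T$, and $\hat h+\hat w\ne0$. Equality also forces $\ip{(\Pj-\sigma I)\hat h}{\hat w}=\tau$. For any index $j$, the submatrix of $\Pj-\sigma I$ on $S\cup T\cup\{j\}$ has norm at most $\tau$. So $(\Pj-\sigma I)\hat h=\tau\hat w$ and $(\Pj-\sigma I)\hat w=\tau\hat h$ hold on that set. Since $j$ is arbitrary, they hold in $\R^N$. Then $\sigma+\tau$ is an eigenvalue of the projection $\Pj$, which is impossible if $0<\sigma+\tau<1$.
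\end{proof}

We can now prove the main result. It applies to a signal that is not exactly sparse by taking $x$ to be its best $s$-term approximation and including the measurements of the tail in $e$.

\begin{theorem}\label{T:Noisy}
Let $A\in\mathcal A_s(\delta,\sigma,\tau)$ with $\Lambda<1$, and let $b=Ax+e$ with $x$ $s$-sparse. For every feasible start, the iterates of NST+HT+FB satisfy
\[
\nm{u^k-x}\le\sqrt\kappa\,\rho^k\nm{u^0-x}+\frac{5\nu}{(1-\delta)(1-\rho)},
\]
where $\rho=\sqrt\Lambda$ and $\nu=\big(\nm e^2/(1-\delta)+\nm{A^\dagger e}^2\big)^{1/2}$.
\end{theorem}

\begin{proof}
Let $T=T_k$ and $T'=T_{k+1}$. By \eqref{E:Iteration}, $u^k=x+h+A_T^\dagger e$ and
\[
x^{k+1}=x+z,\qquad z=\Pj h+\xi,\qquad \xi=\Pj A_T^\dagger e+A^\dagger e .
\]
The two terms of $\xi$ are orthogonal and $\nm{A_T^\dagger}^2\le1/m$, so $\nm\xi\le\nu$. Since $|R'|=|F'|$, the choice of $T'$ gives, as in \cite{Foucart},
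\begin{equation}\label{E:Selection}
\nm{(x+z)_{R'}}\le\nm{z_{F'}} .
\end{equation}
Take $w$ as in Lemma~\ref{T:Descent}, with $\ip z\phi=\nm{z_{F'}}$. Then
\[
E'^2=\ip z{v'}-\ip{x+z}{v'}\le\ip zw\le\ip{\Pj h}w+\sqrt{2M}\,\nu E' .
\]
By Lemma~\ref{T:Descent},
\begin{equation}\label{E:Descent}
X^2:=V'+2(1-\Lambda)E'^2\le V+2\sqrt{2M}\,\nu E' .
\end{equation}
From \eqref{E:VBounds} and $M\le2$ we get $X^2\ge V'/\Lambda$ and $X^2\ge mE'^2$. Thus $X^2\le V+2\sqrt{2\kappa}\,\nu X$, and so $X\le\sqrt V+2\sqrt{2\kappa}\,\nu$. The numbers $Y_k=\sqrt{V_k/\Lambda}$ therefore obey
\[
Y_{k+1}\le\rho Y_k+2\sqrt{2\kappa}\,\nu .
\]
By \eqref{E:VBounds}, $\sqrt m\nm{h^k}\le Y_k\le\sqrt Ma_k$. Hence
\begin{equation}\label{E:Decay}
a_k\le\nm{h^k}\le\sqrt\kappa\,\rho^ka_0+\frac{4\nu}{m(1-\rho)} .
\end{equation}
It remains to note that $a_0\le\nm{u^0-x}$ and $\nm{u^k-x}\le\nm{h^k}+\nu$.
\end{proof}

Without noise, the iteration terminates even on the boundary $\Lambda=1$. The count of steps below follows the argument of Bouchot, Foucart and Hitczenko \cite{BFH}, which was carried over to NST+HT+FB in \cite{HLSW}.

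\begin{theorem}\label{T:Finite}
Let $A\in\mathcal A_s(\delta,\sigma,\tau)$ with $\Lambda\le1$. Then NST+HT+FB recovers every $s$-sparse $x$ from every feasible start. If $\Lambda<1$, then $u^k=x$ for all $k\ge sJ$, where $J=1+\lfloor\ln(2\kappa)/\ln(1/\Lambda)\rfloor$.
\end{theorem}

\begin{proof}
The derivation of \eqref{E:Descent} is valid for $\Lambda=1$ too. Here $\nu=0$ and $\sigma+\tau<\Lambda\le1$, so by Lemma~\ref{T:Descent} the inequality is strict while $h^k\ne0$. Thus $V_{k+1}<V_k$ while $h^k\neq0$. As $V_k$ depends only on $T_k$, we reach $h^k=0$. Then $u^k=x^{k+1}=x$, and the iteration stays there.

Let $\Lambda<1$. Restarting \eqref{E:Decay} at time $k$ gives $a_{k+j}^2\le\kappa\Lambda^ja_k^2$. Also $\kappa\Lambda^{qJ}<2^{-q}$ for all integers $q\ge1$. Let $\omega_1\ge\dots\ge\omega_s$ be the squared entries of $x$ on $S$, and let $\Sigma_p=\sum_{i>p}\omega_i$. Suppose that $a_k^2\le\Sigma_p$ and $\Sigma_p>0$. Some $q\in\{1,\dots,s-p\}$ has $\omega_{p+q}\ge2^{-q}\Sigma_p$. Then $a_{k+qJ}^2<\omega_{p+q}$, so none of the $p+q$ largest entries is missing from $T_{k+qJ}$. Consequently $a_{k+qJ}^2\le\Sigma_{p+q}$. Starting from $k=p=0$, we arrive at $a_k=0$ for some $k\le sJ$.
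\end{proof}

In the one-sided case, the order $3s$ can be lowered to $2s$ for $\delta\le2/\sqrt5\approx0.894$, with a better rate. The proof writes a vector as a convex combination of sparser ones, a device familiar from \cite{CZ}.

\begin{proposition}\label{T:OrderTwo}
Suppose $\delta_{2s}\le\delta\le2/\sqrt5$ and $\gamma_{2s}\le\gamma<\Gamma(\delta)$, and put $\Lambda=\gamma/\Gamma(\delta)$. With $x,e,\nu$ as in Theorem~\ref{T:Noisy},
\[
\nm{u^k-x}\le\frac{\Lambda^k}c\nm{u^0-x}+\frac{4\nu}{c(1-\Lambda)} .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{T:Basic} it suffices to prove $a'\le\Lambda a+2\sqrt2\,\nu$ for consecutive supports $T,T'$. Assume $a'>0$. With $z$ and $\phi$ as in the proof of Theorem~\ref{T:Noisy}, let $w=-x_{R'}/a'+\phi$. Then $\nm w=\sqrt2$, and \eqref{E:Selection} gives $a'\le\ip zw\le\ip{\Pj h}w+\sqrt2\,\nu$. We may thus assume $h\ne0$.

Let $\hat h,\hat w$ be the normalizations of $h,w$, and let $\beta=\nm{\hat h_F}+\nm{\hat w_{F'}}$. The vector $\hat h+\hat w$ is a convex combination of vectors $(\hat h+\hat w)_S+\beta y$, with $y$ a unit vector supported on $F$ or on $F'$. These vectors are $2s$-sparse, so
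\[
4\ip{\Pj\hat h}{\hat w}\le\nm{\Pj(\hat h+\hat w)}^2\le\gamma\big(\nm{(\hat h+\hat w)_S}^2+\beta^2\big).
\]
After expansion, this gives $\ip{\Pj h}w\le\frac\gamma2\big(\sqrt2\nm h+\ip h{w_S}+\nm{h_F}\big)$. Let $\theta=\nm{x_{R\cap R'}}^2/a'^2\in[0,1]$. Using $\nm{h_T}\le ta$ and $t\le2$,
\[
\ip h{w_S}+\nm{h_F}\le\theta a'+\sqrt{1-\theta}\,\nm{h_{S\cap T}}+\nm{h_F}\le\theta a'+\sqrt{2-\theta}\;ta\le\theta a'+(t+1-\theta)a .
\]
Together with $\nm h\le a/c$, this yields $(1-\gamma\theta/2)(a'-a)\le-(1-\Lambda)a+\sqrt2\,\nu$. The factor on the left lies in $[1/2,1]$, and the claim follows.
\end{proof}

\section{Optimality of the condition}\label{S:Sharp}
We construct a wrong fixed point which the standard start reaches at once. (For the role of fixed points in the analysis of IHT, see \cite{CTh}.) The difficulty is that $G$ and $\Pj$ come from the same matrix. The next lemma shows that their small submatrices can nevertheless be prescribed independently, to any accuracy.

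We use the following standard bound, see \cite{DG}. Let $Z$ be either $\chi_n^2/n$ or $(N/n)\nm{\Pi z}^2$, where $z$ is a fixed unit vector and $\Pi$ projects onto a uniformly random $n$-dimensional subspace of $\R^N$. Then
\begin{equation}\label{E:JL}
\Pr(|Z-1|>\eta)\le2\exp(-n\eta^2/12),\qquad0<\eta<1 .
\end{equation}

\begin{lemma}\label{T:Realization}
Let $G_0$ and $P_0$ be symmetric $d\times d$ matrices with $G_0\succ0$ and $0\prec P_0\prec I$. For all large $L$ there is a full row rank matrix $A$, with $dL$ columns and fewer rows, such that the entries of $G-I_L\otimes G_0$ and of $\Pj-I_L\otimes P_0$ tend to zero uniformly as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $1>\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $I-P_0$, and let $Q_i$ project onto the span of the first $i$ vectors of a corresponding orthonormal eigenbasis. Put $\lambda_{d+1}=0$ and $\alpha_i=\lambda_i-\lambda_{i+1}$. Then $I-P_0=\sum_i\alpha_iQ_i$, with $\sum_i\alpha_i<1$, $\alpha_d>0$ and $Q_d=I$.

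Take mutually orthogonal projections $\Pi_i$ in $\R^L$ of ranks $\lfloor\alpha_iL\rfloor$, and rotate them by a common uniformly random orthogonal matrix. Apply \eqref{E:JL} to the $O(L^2)$ vectors $\be_j$ and $(\be_j\pm\be_l)/\sqrt2$, $j\neq l$. This shows that the rotation can be chosen so that all entries of each $\Pi_i-\alpha_iI$ tend to zero uniformly. Define
\[
Q=\sum_{i=1}^d\Pi_i\otimes Q_i,\qquad G=\frac1{\alpha_d}\Pi_d\otimes G_0+\frac1L\sum_{i<d}\Pi_i\otimes Q_i .
\]
Then $Q\ne I$ is an orthogonal projection, $G\succeq0$, and $\ker G=\ker Q$. Any full row rank $A$ with $A^*A=G$ has $\Pj=I-Q$, and both limits follow.
\end{proof}

Since $0\preceq\Pj\preceq I$, it is natural to restrict \eqref{E:TwoSided} to $[\sigma-\tau,\sigma+\tau]\subset[0,1]$.

\begin{theorem}\label{T:Sharp}
Let $s\ge2$, $0<\delta<1$ and $0<\tau\le\min(\sigma,1-\sigma)$, and suppose $\Lambda>1$. There are $A\in\mathcal A_s(\delta,\sigma,\tau)$ and an $s$-sparse $x$ for which NST+HT+FB, with $b=Ax$ and the standard start, gives $u^k=u^0\ne x$ for all $k$.
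\end{theorem}

\begin{proof}
Choose $0<\delta_0<\delta$ and $0<\tau_0<\tau$ with $\Lambda_0=\Lambda(\delta_0,\sigma,\tau_0)>1$, and then $0<\eta<\tau-\tau_0$. Put $c_0=\sqrt{1-\delta_0^2}$ and $t_0=\delta_0/c_0$. Let $D$ be a reflection of $\R^2$ which maps $(-c_0,\delta_0)$ to $(-1,1)/\sqrt2$. In dimension $s+1$, define
\[
G_0=\begin{bmatrix}1+\delta_0^2&\delta_0c_0\\ \delta_0c_0&1-\delta_0^2\end{bmatrix}\oplus I_{s-1},\qquad
P_0=\sigma I+\tau_0(D\oplus0)+\eta(\be_2\be_3^*+\be_3\be_2^*).
\]
Then $\nm{G_0-I}=\delta_0<\delta$ and $\nm{P_0-\sigma I}<\tau$. So Lemma~\ref{T:Realization} applies, and its matrices belong to $\mathcal A_s(\delta,\sigma,\tau)$ for large $L$. In the first block of coordinates, take
\[
x=\be_1+K(\be_3+\dots+\be_{s+1}),\qquad T=\{2,\dots,s+1\},
\]
with $K$ large and fixed. The following limits, as $L\to\infty$, are uniform over the entries and vanish outside the first block.

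First, $x^0=(I-\Pj)x\to(I-P_0)x$. The first entry of the limit does not depend on $K$, while its entries on $T$ grow linearly with $K$ in modulus. Hence $T_0=T$ for large $L$.

Next, $h^0\to(-1,t_0,0,\dots,0)$. Therefore $x^1=x+\Pj h^0$ tends to a vector $y$ with
\[
y_1=1-\sigma-\frac{\tau_0}{\sqrt2c_0},\qquad y_2=\sigma t_0+\frac{\tau_0}{\sqrt2c_0},\qquad y_3,\dots,y_{s+1}\ge K .
\]
We have $y_2-y_1=\Lambda_0-1>0$ and $y_2+y_1>0$, so $y_2>|y_1|$. Hence $T_1=T$ for large $L$, without ties. By \eqref{E:Iteration}, $T_k=T$ for all $k$, and the first entry of $x$ is never found.
\end{proof}

Theorems~\ref{T:Finite} and~\ref{T:Sharp} with $\sigma=\tau=\gamma/2$ give the exact form of the condition of \cite{LLM}.

\begin{corollary}\label{T:Exact}
Let $s\ge2$ and $0<\delta,\gamma<1$. NST+HT+FB with the standard start recovers all $s$-sparse vectors, for all matrices with $\delta_{2s}\le\delta$ and $\gamma_{3s}\le\gamma$, if and only if $\gamma\le\Gamma(\delta)$.
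\end{corollary}

\begin{remark}
For large $L$ the counterexamples obey the same bounds at any prescribed order. Thus the region does not grow if $2s$ and $3s$ are replaced by higher orders. Optimality is not claimed within subclasses such as Parseval frames, where $G=I-\Pj$.
\end{remark}

\section{Effectiveness at large scales}\label{S:Gaussian}
From now on $A$ has independent $\mathcal N(0,1/n)$ entries, $n<N$, and $\mu=n/N$. The matrix $Q=I-\Pj$ projects onto a uniformly random $n$-dimensional subspace.

\subsection{A guarantee for all sparsity levels}

\begin{theorem}\label{T:Gauss}
There is an absolute constant $C_0$ with the following property. If $n^3\ge C_0N^2s\ln(eN/s)$, then with probability at least $1-4\exp(-n^3/(C_0N^2))$ Theorems~\ref{T:Noisy} and~\ref{T:Finite} apply with $\delta=\mu/4$ and $\Lambda\le1-\mu/2$. In particular, all $s$-sparse vectors are then recovered in $O(sN/n)$ steps.
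\end{theorem}

\begin{proof}
We use the covering argument of \cite{BDDW}. For $C_0\ge3$ we have $3s\le N$. The unit sphere of $\R^{3s}$ has a $1/4$-net with at most $9^{3s}$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Apply \eqref{E:JL} with $\eta=\mu/8$. Except with probability $4(3eN/s)^{3s}\exp(-n\mu^2/768)$, all principal submatrices of order $3s$ of $G-I$ and of $Q/\mu-I$ have norm at most $\mu/4$. Then $A\in\mathcal A_s(\mu/4,1-\mu,\mu^2/4)$, and
\[
\Lambda=1-\mu+\frac\mu4\cdot\frac{1-\mu+\sqrt2\mu}{\sqrt{1-\mu^2/16}}\le1-\mu+\mu\sqrt{2/15}\le1-\frac\mu2 .
\]
The probability bound follows for $C_0$ large.
\end{proof}

\subsection{The sharp threshold}

\begin{theorem}\label{T:Threshold}
Fix $0<\varepsilon<1$. Let $N\to\infty$ with $2\le s\le n<N$ and $\ln s=o(\ln N)$. For NST+HT+FB with the standard start, the following hold with probability tending to one.
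\begin{itemize}
\item[(a)] If $n^3\ge(2+\varepsilon)sN^2\ln N$, every $s$-sparse vector is recovered.
\item[(b)] If $n^3\le(2-\varepsilon)(s-1)N^2\ln N$, some $s$-sparse $x$ gives $u^k=u^0\ne x$ for all $k$.
\end{itemize}
\end{theorem}

The two bounds match when $s\to\infty$. For bounded $s$ they differ by the factor $s/(s-1)$.

Two lemmas prepare the proof. Put $\zeta=\sqrt{2\ln N/n}$, and write $\tO(Y)$ for a quantity of modulus at most $N^{o(1)}Y$. This notation absorbs fixed powers of $s$. All error terms are uniform in signals, index sets and iteration numbers. We use the notation of Section~\ref{S:Feedback} and put $r=x_R$, so that $a=\nm r$. The iterate that follows the support $T$ is $x^+=x+\Pj h$. We also allow $T=\emptyset$, with $h=-x$. The standard start then corresponds to $T_{-1}=\emptyset$.

\begin{lemma}\label{T:Expansion}
Let $N^{1/2}\le n\le N^{3/4}$. With probability tending to one,
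\begin{equation}\label{E:Entries}
(G-I)_{ij}=O(\zeta),\qquad(Q-\mu G)_{ij}=O(\mu^{3/2}\zeta)\qquad\text{for all }i,j .
\end{equation}
On this event, for all $s$-sparse $x$ and $|T|\in\{0,s\}$, one has $(Gr)_j=r_j+\tO(\zeta a)$ for every $j$, and
\begin{align}
h_j&=(Gr)_j+\tO(\zeta^2a),\qquad x_j^+=x_j+(Gr)_j+o(\zeta)a&&(j\in T),\label{E:On}\\
x_j^+&=\mu\big[(Gr)_j+o(\zeta)a\big]&&(j\notin T).\label{E:Off}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{E:JL}, polarization and a union bound, the first estimate in \eqref{E:Entries} holds and $Q_{jj}\le2\mu$ for all $j$. By rotation invariance, $U=(AA^*)^{-1/2}A$ is independent of $AA^*$. Its columns have squared norms $Q_{jj}$, and $Q-\mu G=U^*(I-\mu AA^*)U$. For a fixed unit vector $z$, the variable $\mu\nm{A^*z}^2$ has the law of $\chi_N^2/N$. Conditioning on $U$ and polarizing again, we find that all entries of $Q-\mu G$ are $O(\mu\sqrt{\ln N/N})=O(\mu^{3/2}\zeta)$.

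The estimate for $Gr$ follows at once. Since $h_T=G_{T,T}^{-1}(Gr)_T$ and $\nm{G_{T,T}-I}=\tO(\zeta)$, we get the estimate for $h_j$, and $\nm{h_T}=\tO(\zeta a)$. By \eqref{E:Entries},
\[
x_j^+=(x+h)_j-\mu(Gh)_j+\tO(\mu^{3/2}\zeta a).
\]
For $j\in T$ we have $(Gh)_j=0$. For $j\notin T$ we have $(x+h)_j=0$ and $(Gh)_j=-(Gr)_j+\tO(\zeta^2a)$. Both $\mu$ and $\zeta$ are at most $N^{-1/4+o(1)}$, so \eqref{E:On} and \eqref{E:Off} follow.
\end{proof}

\begin{lemma}\label{T:Budget}
Let $N^{1/2}\le n\le N^{3/4}$ and fix $0<\eta<1/2$. With probability tending to one, the following hold for all $S$ with $|S|=s$.
\begin{itemize}
\item[(i)] For every unit vector $y$ supported on $S$, more than $2s$ indices $j\notin S$ satisfy $|(Gy)_j|\ge(1-\eta)\zeta$.
\item[(ii)] For all unit vectors $y^0,\dots,y^p$ with disjoint supports in $S$, all $F\subset S^c$ with $|F|=d\le s$, and all maps $\pi:F\to\{1,\dots,p\}$,
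\[
\sum_{j\in F}\big[(Gy^0)_j^2+(Gy^{\pi(j)})_j^2\big]\le(1+\eta)(s+d)\zeta^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
On the event \eqref{E:Entries}, $\nm{G_{S,S}-I}\le\eta/8$ for all $S$. For each fixed $S$, we estimate probabilities conditionally on an $A_S$ with this property.

(i) For fixed $y$, the variables $(Gy)_j$, $j\notin S$, are independent $\mathcal N(0,\nm{Ay}^2/n)$. For large $N$, each exceeds $(1-\eta/2)\zeta$ with probability at least $N^{-1+\eta/4}$. By the binomial Chernoff bound, the probability that at most $2s$ of them do so is below $\exp(-N^{\eta/5})$. Take a union bound over $S$ and a $1/N$-net for $y$, that is, over at most $(3N^2)^s\le\exp(N^{o(1)})$ cases. By \eqref{E:Entries}, passing to the net changes $(Gy)_j$ by $o(\zeta)$.

(ii) Fix all the data. The pairs $((Gy^0)_j,(Gy^{\pi(j)})_j)$, $j\in F$, are independent centered Gaussian vectors. Their covariances are at most $(1+\eta/8)I/n$, because $y^0$ and $y^{\pi(j)}$ are orthonormal. So the sum exceeds $(1+\eta/2)(s+d)\zeta^2$ with probability at most
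\[
\Pr\big(\chi_{2d}^2\ge2(1+\eta/4)(s+d)\ln N\big)\le N^{-(1+\eta/4-o(1))(s+d)} .
\]
Here we used $\Pr(\chi^2_{2d}\ge z)\le\theta^{-d}\exp(-(1-\theta)z/2)$ with $\theta=1/\ln N$.

For given $d$ there are at most $N^{s+d}$ pairs $(S,F)$. There are at most $s^{2s}$ choices for $\pi$ and a partition of $S$ into blocks carrying the $y^i$. Nets of mesh $1/(s\ln N)$ on the spheres of these blocks give at most $(3s\ln N)^s$ choices of $(y^0,\dots,y^p)$. The total is $N^{s+d+o(s)}$, so the union bound, summed over $d$, tends to zero. By \eqref{E:Entries}, passing to the nets changes the square root of the sum by $O(\zeta/\ln N)$, which is absorbed by the remaining $\eta/2$.
\end{proof}

The idea for part (a) is as follows. A false index can enter the support only by being strongly correlated with the missing part of the signal. That part is then almost entirely recovered, so later missing parts are nearly orthogonal to it. Lemma~\ref{T:Budget}(ii) limits the correlation that remains for them.

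\begin{proof}[Proof of Theorem~\ref{T:Threshold}(a)]
By Theorem~\ref{T:Gauss} and passage to subsequences, we may assume $n^3\le C_0N^2s\ln(eN)$. Then $\mu$ and $\zeta$ are both $N^{-1/3+o(1)}$, and $\mu^2\ge(1+\varepsilon/2)s\zeta^2$. We work on the events of the two lemmas, with $\eta=\varepsilon/24$.

Clearly $a_{-1}=\nm x\ge a_0$. Suppose that $a_{-1}\ge a_0\ge\dots\ge a_k>0$. We show that $a_{k+1}<a_k$. As there are finitely many supports, this proves recovery.

By \eqref{E:Entries}, $\Pj h^k=(1-\mu)h^k+\tO(\mu\zeta a_k)$ entrywise. Also $\nm{h^k}=a_k+\tO(\zeta^2a_k)$, and $\tO(\zeta^2)=o(\mu)$. So \eqref{E:Selection} and \eqref{E:On} give
\begin{equation}\label{E:OneStep}
a_{k+1}\le\nm{(\Pj h^k)_{R_{k+1}}}+\nm{(\Pj h^k)_{F_{k+1}}}\le(1-\mu+o(\mu))a_k+\nm{(Gr^k)_{F_k}} .
\end{equation}

Let $j\in F_k$, and let $l\in\{0,\dots,k\}$ be the first time at which $j\in T_l$. Apply Lemma~\ref{T:Budget}(i) to $r^{l-1}/a_{l-1}$. One of the indices $j'$ it provides lies outside $T_{l-1}\cup T_l$, so $|x_j^l|\ge|x_{j'}^l|$. By \eqref{E:Off},
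\begin{equation}\label{E:Entry}
|(Gr^{l-1})_j|\ge(1-\eta-o(1))\zeta a_{l-1} .
\end{equation}
Furthermore, every $i\in R_l$ has $|x_i^l|\le|x_j^l|=\tO(\mu\zeta a_{l-1})$. Using \eqref{E:On} if $i\in T_{l-1}$ and \eqref{E:Off} otherwise, we get $x_i=\tO(\zeta a_{l-1})$. Hence
\begin{equation}\label{E:Drop}
a_l=\tO(\zeta a_{l-1}).
\end{equation}

Let $l_1<\dots<l_p$ be the distinct entry times of the indices of $F_k$, and let $l_{\pi(j)}$ be that of $j$. Put
\[
D_i=R_{l_i-1}\setminus(R_{l_i}\cup R_{l_i+1}\cup\dots\cup R_k),\qquad 1\le i\le p .
\]
The sets $R_k,D_1,\dots,D_p$ are pairwise disjoint. By the induction hypothesis, the entries of $r^{l_i-1}$ outside $D_i$ have modulus at most $a_{l_i}$. By \eqref{E:Drop}, the unit vector $y^i=x_{D_i}/\nm{x_{D_i}}$ is therefore well defined and lies within $\tO(\zeta)$ of $r^{l_i-1}/a_{l_i-1}$. So \eqref{E:Entries} and \eqref{E:Entry} give $|(Gy^{\pi(j)})_j|\ge(1-2\eta)\zeta$ for all $j\in F_k$. Lemma~\ref{T:Budget}(ii), with $y^0=r^k/a_k$ and $d=|F_k|$, now yields
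\[
\nm{(Gy^0)_{F_k}}^2\le\big[(1+\eta)(s+d)-(1-2\eta)^2d\big]\zeta^2\le(1+6\eta)s\zeta^2\le\frac{1+\varepsilon/4}{1+\varepsilon/2}\,\mu^2 .
\]
Inserting this into \eqref{E:OneStep} gives $a_{k+1}<a_k$ once $N$ exceeds a bound independent of $x$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Threshold}(b)]
For $j\ne l$, the quantity $Q_{ji}^2-Q_{li}^2$ is a nonzero rational function of $A$. So almost surely no column of $Q$ has ties in modulus. Let $i_0$ maximize $Q_{ii}$, and let $T$ index the $s$ largest entries of $Q\be_{i_0}$ in modulus. Since $Q\succeq0$, we have $i_0\in T$. Put $F=T\setminus\{i_0\}$ and $d=s-1$.

We take $x=K\be_{i_0}+r$, where $r\ne0$ is $d$-sparse and vanishes on $T$, and $K$ is chosen large after $A$ and $r$. Then $T_0=T$, and $x^1-K\be_{i_0}$ does not depend on $K$. To obtain $T_k=T$ for all $k$, it is enough to find $r$ with
\begin{equation}\label{E:Stuck}
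\min_{i\in F}|x_i^1|>\max_{j\notin T}|x_j^1| .
\end{equation}
There are at most $\exp(N^{o(1)})$ possible pairs $(T,i_0)$. We choose $r$ for each fixed pair, with failure probability at most $\exp(-N^{\alpha})$ for some fixed $\alpha>0$. A union bound then covers the pair that actually occurs. By passage to subsequences, we may treat two cases separately.

\emph{Case $n\ge N^{1/2}$.} Lemma~\ref{T:Expansion} applies. With $\eta=\varepsilon/8$, the hypothesis gives $\mu\le(1-2\eta)\sqrt d\,\zeta$. Given $A_T$, the vectors
\[
g_j=\sqrt n\,G_{F,F}^{-1/2}A_F^*A_j,\qquad j\notin T,
\]
are independent standard Gaussian vectors in $\R^F$. Let $\mathbf 1\in\R^F$ be the all-ones vector, and call $j$ good if $\ip{g_j}{\mathbf 1}\ge(1-\eta)\sqrt{2d\ln N}$. This has probability $N^{-(1-\eta)^2-o(1)}$. So there are at least $N^\eta$ good indices, except with probability $\exp(-N^{\eta/2})$.

Form $\lfloor N^\eta/d\rfloor$ disjoint groups of $d$ good indices, in increasing order. The components of the $g_j$ orthogonal to $\mathbf 1$ are independent of this selection. Their sum over a group has centered Gaussian coordinates of variance at most $d$. With probability at least $1/2$, all these coordinates have modulus at most $\sqrt{2d\ln(4d)}$. Thus, except with probability $2^{-\lfloor N^\eta/d\rfloor}$, some group $R$ has all coordinates of $\sum_{j\in R}g_j$ at least $(1-\eta-o(1))\sqrt{2d\ln N}$.

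Take $r=\sum_{j\in R}\be_j$. Then $n^{-1/2}\sum_{j\in R}g_j=G_{F,F}^{-1/2}(Gr)_F$, which differs from $(Gr)_F$ by $\tO(\zeta^2)$. By \eqref{E:On}, the left side of \eqref{E:Stuck} is at least $(1-\eta-o(1))\sqrt d\,\zeta$. By \eqref{E:Off}, the right side is at most $(1+o(1))\mu$. Hence \eqref{E:Stuck} holds.

\emph{Case $n<N^{1/2}$.} With probability tending to one, $\max_i\nm{A_i}^2\le6\ln N$ and $\nm{(AA^*)^{-1}}\le2\mu$. The first bound follows from the Gaussian tails of the entries, and the second from \eqref{E:JL} for $\chi_N^2/N$ and a net in $\R^n$.

Given $A_T$, the vectors $A_T^\dagger A_j$, $j\notin T$, are independent $\mathcal N(0,G_{T,T}^{-1}/n)$. The $i$-th coordinate has variance at least $1/(nG_{ii})$. With probability at least $1/2$, every coordinate exceeds $1/(2s)$ times its standard deviation in modulus. Except with probability $2^{-(N-s)}$, this happens for some $j$. Take $r=\be_j$. Then $|u_i^0|\ge N^{-1/4-o(1)}$ for $i\in F$, while $u^0$ vanishes off $T$. Since $\nm{b-Au^0}\le\nm{A_j}$, every entry of
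\[
x^1-u^0=A^*(AA^*)^{-1}(b-Au^0)
\]
has modulus at most $12\mu\ln N\le N^{-1/2+o(1)}$. Hence \eqref{E:Stuck} holds in this case too.
\end{proof}

\begin{remark}
HTP needs only $O(s\ln(eN/s))$ Gaussian measurements for uniform recovery \cite{Foucart}. Formula \eqref{E:Off} explains the difference. Null space tuning returns a missing entry multiplied by $n/N$, and this damped value must compete with false entries that the feedback produces at full size.
\end{remark}

\end{document}
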